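# Optimal Variance Rates for Generative Sampling from Copulas via Orthogonal Array-Based Latin Hypercube Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-random samples from a $d$-dimensional copula can be produced by passing a $k$-column orthogonal array-based Latin hypercube design through a generator. The available bound on the sampling variance is $O(1/n)$. This paper studies how far a better generator can reduce it, for designs of strength $t$ with $n=s^t$ runs. If the copula is not singular, then every measurable generator of it, even one that depends on $n$, has variance at least of order $n^{-1-\gamma/d}$ on some monomial of degree at most $t+1$, where $\gamma=\min\{t+1,\,2(k+1)/t\}$. An explicit generator attains this order when the copula has a smooth positive density on the closed cube and either $t\le2$ or $s$ is a power of two. A generator that has a nonsingular distribution and does not change with $n$ cannot beat $n^{-1-2/d}$, whatever $k$ and $t$ are. The lower bounds rest on an inequality for mixed differences on finite grids.

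## 1. Introduction

Many quantities in risk management are expectations under a copula, and their Monte Carlo estimators can be improved by transforming well-spread points of a unit cube. Cambou, Hofert and Lemieux (2017) studied analytic transformations, and Hofert, Prasad and Zhu (2021) learned the transformation with a neural network. Wang, Huang, Zhou and Liu (2024) combined an adversarially trained generator with space-filling designs, and allowed the latent dimension $k$ to be smaller than the copula dimension $d$. Their experiments with $k<d$ use an orthogonal array (OA)-based Latin hypercube design (LHD) of strength two. For OA-based LHDs, their Theorem 3(2) bounds the variance by $O(1/n)$ plus a training error.

The variance of these designs is well understood for a fixed integrand. An LHD removes the main effects from the leading term (Stein, 1987), and an array of strength $t$ removes the interactions of order at most $t$ (Tang, 1993; Owen, 1994). Recently, X. He (2027) found the exact rate of each variance component for smooth integrands. In generative sampling, however, the integrand $\Psi\circ G$ is partly ours to choose. Many generators $G$ produce the same copula, and their interactions can be very different.

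Some good choices of $G$ are known. He and Owen (2016) obtained variance $O(n^{-1-2/d})$ by stratifying along a Hilbert curve. Li, Wang, Deng and Liu (2022) proved this rate for resampling, and showed that no other ordering improves it in the worst case over particle sets and Lipschitz functions. For scrambled nets, Dick (2011) used digit interlacing, and Basu and Owen (2017) used recursive splits. The lower bound of Li et al. concerns one stratified coordinate. We know of no lower bound over all generators for a design that balances several coordinates at once.

This paper supplies such bounds for OA-based LHDs of strength $t$ with $n=s^t$ runs. Put
$$
\gamma=\gamma(k,t)=\min\{t+1,\;2(k+1)/t\}.
$$
The results are the following.

(a) For a nonsingular copula, no exact or sufficiently accurate generator integrates all monomials of degree at most $t+1$ with variance $o(n^{-1-\gamma/d})$. No smoothness is required of the generator, and it may depend on $n$.

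(b) For a copula that is a smooth image of the uniform distribution, an explicit generator attains $O(n^{-1-\gamma/d})$ on smooth integrands. This holds for all $s$ if $t\le2$, and for suitably factorable $s$ otherwise. At strength two the rate is $n^{-1-3/d}$, which is faster than the Hilbert curve rate.

(c) For a generator that is trained once and has a nonsingular distribution, the best possible order is $n^{-1-2/d}$, for all $k$ and $t$.

(d) The main tool shows that, on a large enough finite grid, some low-degree monomial of a map has a mixed difference at least proportional to the product of the map's smallest first differences.

Section 2 fixes the setting. Section 3 gives the construction and the theorems. Section 4 works out their consequences for the choice of design, and Section 5 concludes. The proofs are in the Supplementary Materials.

## 2. Preliminaries

### 2.1 Problem Setting and Copulas

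Fix $d\ge2$ and $1\le t\le k$. Let $C$ be a copula, viewed as a distribution on $[0,1]^d$. The quantity to be estimated is $\mu=\int\Psi\,dC$.

A *generator* is any Borel map $G:[0,1]^k\to[0,1]^d$. This includes a network composed with the quantile function of its source distribution. Write $P_G$ for the distribution of $G(V)$, where $V\sim U[0,1]^k$. Throughout, $|\cdot|$ is the maximum norm and $W_1$ is the corresponding Wasserstein distance.

For design points $v_1,\dots,v_n$, define
$$
\hat\mu_n(\Psi,G)=\frac1n\sum_{i=1}^n\Psi(G(v_i)),\qquad
\mathcal V_n(G)=\max_\Psi\ \operatorname{var}\hat\mu_n(\Psi,G),
$$
where the maximum is over the monomials $\Psi$ of degree at most $t+1$. Variances are over the randomization of the design, with $G$ held fixed.

### 2.2 Orthogonal Array-Based Latin Hypercube Designs

Let $(a_{ij})$ be an $OA(n,s^k,t)$ of index one. Thus $n=s^t$, the entries lie in $\{0,\dots,s-1\}$, and any $t$ columns contain each $t$-tuple exactly once. Such arrays exist for every prime power $s\ge k$ (Bush, 1952).

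**Definition 1** (Tang, 1993). The randomized OA-based LHD has entries
$$
v_{ij}=\pi_j(a_{ij})/s+(b_{ij}+\eta_{ij})/n .
$$
Here $\pi_j$ is a uniform permutation of $\{0,\dots,s-1\}$. Within each level of each column, the $b_{ij}$ form a uniform permutation of $\{0,\dots,n/s-1\}$. The $\eta_{ij}$ are $U[0,1]$, and all these objects are independent.

The case $t=1$ is the ordinary LHD. The permutations $\pi_j$ are not displayed in Wang et al. (2024), but they are needed for unbiasedness when $k>t$.

### 2.3 Variance and Mixed Differences

Write $V_j=A_j/s+(B_j+U_j)/n$. The $3k$ variables in $\Xi=\{A_j,B_j,U_j:1\le j\le k\}$ are independent and uniform, on $s$ values, on $s^{t-1}$ values and on $[0,1]$, respectively. We call $\{A_j,B_j,U_j\}$ the $j$th column.

For $f\in L^2[0,1]^k$ and $z\subseteq\Xi$, let $\sigma_z^2$ be the ANOVA variance component of $f(V)$ that belongs to $z$.

**Definition 2.** A subset of $\Xi$ is *balanced* if it consists of at most $t$ of the $A_j$, or if it lies in some $\{A_j,B_j\}$. The *critical* sets are

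- the singletons $\{U_j\}$;
- the pairs $\{B_j,A_{j'}\}$ and $\{B_j,B_{j'}\}$ with $j\ne j'$;
- the sets of $t+1$ of the $A_j$.

A set is unbalanced exactly when it contains a critical set. Put $D(f)=\sum_{z\text{ unbalanced}}\sigma_z^2$.

**Lemma 1.** *Uniformly in $f\in L^2[0,1]^k$,*
$$
\operatorname{var}\Big(\frac1n\sum_{i=1}^nf(v_i)\Big)=\{1+O(1/s)\}\,\frac{D(f)}{n}.
$$

This is a gain-coefficient computation in the manner of Owen (1994, 1997); see also X. He (2027). We need the error to be multiplicative because $f$ will depend on $n$.

For $u\subseteq\Xi$, let $\Delta_uf$ be the mixed difference of $f$ formed with independent copies of the variables in $u$. Liu and Owen (2006) showed that $E(\Delta_uf)^2=2^{|u|}\sum_{z\supseteq u}\sigma_z^2$. Hence
$$
2^{-t-1}\max_{u\text{ critical}}E(\Delta_uf)^2\ \le\ D(f)\ \le\sum_{u\text{ critical}}E(\Delta_uf)^2. \tag{2.1}
$$

## 3. Methodology

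### 3.1 A Generator Adapted to the Design

We use the following assumptions.

- **(A.1)** $C$ is not singular with respect to Lebesgue measure.
- **(A.2)** $C$ is the image of $U[0,1]^d$ under a map $\phi_C:[0,1]^d\to[0,1]^d$ with $t+1$ continuous derivatives on the closed cube.
- **(A.3)** Either $t\le2$, or $s=m_1\cdots m_d$ with integers $m_i\ge\beta s^{1/d}$, where $\beta>0$ is fixed.

Condition (A.1) holds for every copula with an absolutely continuous part. This includes the Clayton, Gumbel and Marshall–Olkin examples of Wang et al. (2024). Both (A.1) and (A.2) hold if $C$ has a positive density with $t+1$ continuous derivatives on the closed cube, as the Frank copula does. In that case $\phi_C$ can be the inverse Rosenblatt transform. Powers of two satisfy (A.3) with $\beta=1/2$.

Put $\varepsilon=s^{-1/d}$. Split $[0,1]^d$ into $s$ boxes of volume $1/s$, and let $f_a(x)=c_a+M_ax$, with $M_a$ diagonal, map the cube onto box $a\in\{0,\dots,s-1\}$. For $t\ge3$, use the regular $m_1\times\dots\times m_d$ grid. For $t\le2$, use boxes whose sides are all $\varepsilon+O(\varepsilon^2)$; these are constructed in Section S4. Let $H:[0,1]\to[0,1]^d$ be the Hilbert curve, which is onto, measure preserving and $1/d$-Hölder.

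**Algorithm 1** (The generator $G_s$).

1. Read $A_1,\dots,A_k$, $B_1$ and $U_1$ from the input point, and set $B^*=B_1\bmod s$.
2. Compute $Z=f_{A_1}\circ\dots\circ f_{A_k}\circ f_{B^*}(H(U_1))$, omitting $f_{B^*}$ if $t=1$.
3. Return $\phi_C(Z)$.

Each column acts at a finer scale than the one before it, so an interaction among many columns is a product of small factors. The construction is a recursive split in the sense of Basu and Owen (2017), with digits drawn from different columns as in Dick (2011).

### 3.2 Statistical Error Analysis

We begin with the lower bound, which also covers generators that only approximate the copula.

**Theorem 1.** *Assume (A.1). There are $c,c_0,s_0>0$, depending only on $C$, $k$ and $t$, such that the following hold for every $s\ge s_0$ and every generator $G$.*

1. *If $W_1(P_G,C)\le c_0s^{-t/d}$, then $\mathcal V_n(G)\ge c\,n^{-1-(t+1)/d}$.*
2. *If $W_1(P_G,C)\le c_0s^{-k/d}$, then $\mathcal V_n(G)\ge c\,n^{-1-\gamma/d}$.*

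The constants do not depend on $G$, so the bound applies to every architecture and training method that reaches the stated accuracy. Next we show that it is attained.

**Theorem 2.** *Assume (A.2) and (A.3). Then $P_{G_s}=C$, and for every $\Psi$ with $t+1$ continuous derivatives on $[0,1]^d$,*
$$
\operatorname{var}\hat\mu_n(\Psi,G_s)=O\big(n^{-1-\gamma/d}\big).
$$
*There are also generators $G_s'$ and $G_s''$ with*
$$
\begin{aligned}
W_1(P_{G_s'},C)&=O(s^{-t/d}), & \mathcal V_n(G_s')&=0,\\
W_1(P_{G_s''},C)&=O(s^{-k/d}), & \mathcal V_n(G_s'')&=O(n^{-1-(t+1)/d}).
\end{aligned}
$$

Under (A.1)–(A.3), the two theorems give
$$
\inf_{G:\,P_G=C}\mathcal V_n(G)\asymp n^{-1-\gamma/d}, \tag{3.1}
$$
with no logarithmic gap. The generator $G_s'$ shows that the accuracy required in Theorem 1(1) has the right order. The generator $G_s''$ shows the same for Theorem 1(2) when $\gamma<t+1$.

Algorithm 1 depends on the run size. The next result shows that this is necessary for any gain over the Hilbert curve.

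**Theorem 3.** *Consider generators that do not depend on $n$.*

1. *If $P_G$ is not singular, there is $c_G>0$ such that $\mathcal V_n(G)\ge c_G\,n^{-1-2/d}$ for all large $s$.*
2. *Every copula $C$ has a generator with $P_G=C$ and $\mathcal V_n(G)=O(n^{-1-2/d})$.*
3. *Suppose that $G$ has $t+1$ continuous derivatives near an interior point at which at least $t+1$ of the vectors $\partial G/\partial v_j$ are nonzero. Then $\mathcal V_n(G)\asymp1/n$.*

The new statement is part 1. Part 2 is the argument of He and Owen (2016) and Li et al. (2022), and part 3 follows from the classical variance formula. They are included for comparison.

The lower bounds depend on a deterministic inequality. A *cube* in $\{1,\dots,\ell\}^m$ is a set $Q=\prod_j\{a_j,b_j\}$ with $a_j\ne b_j$. Let $\Delta_Q$ denote the alternating sum over its vertices.

**Theorem 4.** *For $m,d\ge1$ there are an integer $\ell$ and a constant $c>0$ with the following property. Let $X:\{1,\dots,\ell\}^m\to[0,1]^d$ satisfy $|X(\omega)-X(\omega')|\ge\delta_j>0$ whenever $\omega$ and $\omega'$ differ only in coordinate $j$. Then some cube $Q$ and some monomial $\Psi$ of degree at most $m$ satisfy*
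$$
|\Delta_Q(\Psi\circ X)|\ge c\,\delta_1\cdots\delta_m .
$$

A single cube would not suffice. For $m=3$ and $d=1$, place $0,4,7,11$ on the even vertices and $1,2,9,10$ on the odd vertices, all divided by $11$. The mixed differences of $x$, $x^2$ and $x^3$ then vanish.

Theorem 4 says that such cancellation cannot hold throughout a large grid. Like the theorem of Friedgut, Kalai and Naor (2002), it turns small high-order interactions into a restriction on how many variables matter. Its proof adapts the idea of Yomdin's (1983) quantitative Sard theorem.

## 4. Consequences for the Choice of Design

**Strength two.** Wang et al. (2024) use $t=2$, prime $s$ and $k\ge3$. A network with analytic activations, such as softplus or sigmoid, and a Gaussian source is analytic on $(0,1)^k$. If it depends on at least three inputs, Theorem 3(3) applies. Their $O(1/n)$ term therefore has the exact order for such networks.

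Under (A.1) and (A.2), the best fixed generator of $C$ improves this to $n^{-1-2/d}$, and the best generator adapted to $n$ improves it to $n^{-1-3/d}$. Two latent variables already attain the last rate, and further ones do not improve it.

**Higher strength.** Table 1 lists the exponent in (3.1).

*Table 1. Values of $\gamma(k,t)$, with the largest value for each $k$ in bold.*

| | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ | $t=6$ |
|---|---|---|---|---|---|---|
| $k=3$ | 2 | **3** | 8/3 | – | – | – |
| $k=5$ | 2 | 3 | **4** | 3 | 12/5 | – |
| $k=10$ | 2 | 3 | 4 | **5** | 22/5 | 11/3 |
| $k=20$ | 2 | 3 | 4 | 5 | 6 | **7** |

Raising the strength eventually hurts, because it leaves fewer levels in each column. The best strength and the best value of $\gamma$ are both $\sqrt{2k}+O(1)$.

For $k=d$, no strength and no exact generator of a nonsingular copula gives an order below $n^{-1-(1+\sqrt{2d+2})/d}$. In contrast, scrambled nets give $O(n^{-3}(\log n)^{d-1})$ when $\Psi\circ\phi_C$ is sufficiently smooth (Owen, 1997).

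## 5. Concluding Remarks

For OA-based LHDs of index one, (3.1) gives the best variance over all exact generators under (A.1)–(A.3). Theorem 3 gives the best variance over fixed generators under (A.1) alone.

Some questions remain open. The lower bound of Theorem 1 needs neither (A.2) nor (A.3). We do not know whether it is attained for $t\ge3$ and prime $s$, or for $t\ge2$ and copulas that fail (A.2). Arrays of higher index are not treated. Finally, the constants in Theorems 1 and 3(1) come from Ramsey theory, so these bounds describe rates and not the error at a given sample size.

## Supplementary Materials

### S1. Proof of Lemma 1

Split the square integrable functions of one column into four orthogonal spaces:

- $\mathcal H_0$, the constants;
- $\mathcal H_1$, the centered functions of $A$;
- $\mathcal H_2$, the functions of $(A,B)$ with mean zero given $A$;
- $\mathcal H_3$, the functions with mean zero given $(A,B)$.

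If $t=1$, then $\mathcal H_2=\{0\}$ and is omitted.

Fix rows $i\ne i'$, and let $\iota_j$ be the indicator that $a_{ij}=a_{i'j}$. By Definition 1, for $g\in\mathcal H_\alpha$ we have $E\{g(v_{i'j})\mid v_{ij}\}=\lambda_j(\alpha)g(v_{ij})$, where
$$
\lambda_j(0)=1,\quad\lambda_j(1)=\frac{s\iota_j-1}{s-1},\quad\lambda_j(2)=\frac{-\iota_j}{s^{t-1}-1},\quad\lambda_j(3)=0 .
$$
Decompose $f=\sum_\alpha f_\alpha$ over $\alpha\in\{0,1,2,3\}^k$. The columns are randomized independently, so the variance equals $n^{-1}\sum_{\alpha\ne0}\Gamma_\alpha\|f_\alpha\|_2^2$, where
$$
\Gamma_\alpha=1+\frac1n\sum_{i\ne i'}\prod_j\lambda_j(\alpha_j).
$$

If some $\alpha_j=3$, then $\Gamma_\alpha=1$. Otherwise let $I_r=\{j:\alpha_j=r\}$. Exactly $s^{(t-m)_+}$ rows agree with a given row on $m$ given columns, counting that row itself. Therefore
$$
\Gamma_\alpha=1+\frac{(-1)^{|I_2|}}{(s^{t-1}-1)^{|I_2|}(s-1)^{|I_1|}}\sum_{z\subseteq I_1}(-1)^{|I_1\setminus z|}s^{|z|}\big(s^{(t-|z|-|I_2|)_+}-1\big).
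$$
There are three cases.

- If $I_2=\emptyset$, this equals $(s-1)^{-|I_1|}\sum_{z\subseteq I_1}(-1)^{|I_1\setminus z|}s^{\max(t,|z|)}$. That is $0$ for $1\le|I_1|\le t$, and $1+O(1/s)$ for $|I_1|>t$.
- If $|I_2|=1$ and $I_1=\emptyset$, it equals $0$.
- In the remaining cases the sum is $O(s^{t-1})$ and the denominator is at least $(s^{t-1}-1)(s-1)$. So $\Gamma_\alpha=1+O(1/s)$.

The components with $\Gamma_\alpha=0$ in this list make up exactly the ANOVA terms of the nonempty balanced sets. ∎

### S2. Proof of Theorem 4

For a smooth scalar function $y$, the mixed derivative of $(y-y(x))^m$ at $x$ equals $m!\prod_j\partial_jy(x)$. We reduce the theorem to this identity by replacing differences with derivatives, one coordinate at a time.

**Lemma S1.** *For any $N$ vectors $z^{(1)},\dots,z^{(N)}\in\mathbb R^p$, there is $\lambda\in[0,1]^p$ with $|\lambda\cdot z^{(\nu)}|\ge|z^{(\nu)}|/(4N)$ for all $\nu$.*

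*Proof.* Take $\lambda$ uniform. Condition on all its coordinates except one at which $z^{(\nu)}$ is largest in absolute value. The $\nu$th inequality then fails with probability at most $1/(2N)$, and a union bound finishes the proof. ∎

We use the following standard fact about semialgebraic sets.

> Let $\mathcal B_\theta\subseteq\mathbb R^N$ be a semialgebraic family, fix a coordinate $\nu$, and let finitely many semialgebraic functions $P(\theta,x)$ be given. There is $K_0$, independent of $\theta$, such that the projection of $\mathcal B_\theta$ to coordinate $\nu$ is a union of at most $K_0$ points and open intervals. On each of these intervals there is a $C^1$ curve $g$ in $\mathcal B_\theta$ with $g_\nu(z)=z$, along which every $P(\theta,\cdot)$ is monotone.

It follows from definable choice and $C^1$ cell decomposition (van den Dries, 1998, Chapters 6 and 7). One chooses a semialgebraic section $g(\theta,z)$, and then decomposes the $(\theta,z)$-space into cells on which $g$ is $C^1$ in $z$ and each $\partial_zP(\theta,g(\theta,z))$ has constant sign.

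**Lemma S2.** *For $N,R,m\ge1$ there is $K=K(N,R,m)\ge2$ with the following property. Let $\mathcal P$ be a list of $R$ polynomials on $\mathbb R^N$ of degree at most $m$. Let $\emptyset\ne I\subseteq\{1,\dots,N\}$, $\delta>0$ and $\eta\ge0$. Suppose that $x^{(1)},\dots,x^{(K)}$ satisfy*
$$
|P(x^{(a)})-P(x^{(b)})|\le\eta,\qquad|x^{(a)}_\nu-x^{(b)}_\nu|\ge\delta
$$
*for all $a\ne b$, $P\in\mathcal P$ and $\nu\in I$. Then there are $a$ and $\tau\in\mathbb R^N$ such that*
$$
|\tau\cdot\nabla P(x^{(a)})|\le\eta\quad(P\in\mathcal P),\qquad|\tau_\nu|\ge\frac{\delta}{8RN^2}\quad(\nu\in I).
$$

*Proof.* Fix $\nu\in I$. Call a point $x$ *$\nu$-good* if some $\tau$ has $\tau_\nu=\delta/(2R)$ and $|\tau\cdot\nabla P(x)|\le\eta$ for all $P\in\mathcal P$. Let $\mathcal B$ be the set of points that are not $\nu$-good and satisfy $|P(x)-P(x^{(1)})|\le\eta$ for all $P$.

By the Tarski–Seidenberg theorem, $\mathcal B$ belongs to a semialgebraic family whose parameters are $\delta$, $\eta$, $x^{(1)}$ and the coefficients of the polynomials. The fact above applies, with $K_0$ depending only on $N$, $R$ and $m$.

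Suppose that one of the resulting intervals contains an open interval of length $\delta$. By monotonicity, $\int\sum_P|(P\circ g)'|\le2R\eta$ over it. Hence some $z$ has $\sum_P|(P\circ g)'(z)|\le2R\eta/\delta$. The vector $\tau=\delta g'(z)/(2R)$ then shows that $g(z)$ is $\nu$-good, which is a contradiction.

So all the intervals are shorter than $\delta$, and at most $K_0$ of the points $x^{(a)}$ fail to be $\nu$-good. With $K=NK_0+2$, some $x^{(a)}$ is $\nu$-good for every $\nu\in I$. Let $\tau^{(\nu)}$ be the corresponding vectors.

Apply Lemma S1 to the vectors $(\tau^{(\rho)}_\nu)_{\rho\in I}$ for $\nu\in I$, each of which has norm at least $\delta/(2R)$. Then $\tau=N^{-1}\sum_{\rho\in I}\lambda_\rho\tau^{(\rho)}$ has the required properties. ∎

**Proof of Theorem 4.** Define $\ell_m,\dots,\ell_1$ in this order. Put $\Omega_i=\prod_{j>i}\{1,\dots,\ell_j\}$. The set $\Omega_m$ is a single point, which we regard as its only cube. Set
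$$
N_i=2^{i-1}|\Omega_i|,\qquad R_i=m\cdot\#\{\text{cubes in }\Omega_i\},\qquad\ell_i=K(N_i,R_i,m),
$$
and let $\ell=\max_i\ell_i$.

Let $\eta$ be the maximum of $|\Delta_Q(\Psi\circ X)|$ over all cubes and all monomials of degree at most $m$. By Lemma S1 there is $\lambda\in[0,1]^d$ such that $y=\lambda\cdot X/d\in[0,1]$ changes by at least $\delta_j'=\delta_j/(4d\ell^{2m})$ when only coordinate $j$ changes. Expanding $y^r$ into monomials gives $|\Delta_Qy^r|\le\eta$ for $1\le r\le m$.

Let $\mathbb A_i=\mathbb R[e_1,\dots,e_i]/(e_1^2,\dots,e_i^2)$, and let $[\,\cdot\,]_i$ denote the coefficient of $e_1\cdots e_i$. We construct maps $Y_i:\Omega_i\to\mathbb A_i$ with three properties.

1. The constant term of $Y_i(\omega)$ is $y(a_1,\dots,a_i,\omega)$, for some fixed $a_1,\dots,a_i$.
2. For $j\le i$, the coefficient of $e_j$ in every $Y_i(\omega)$ has absolute value at least $\delta_j'/(8R_jN_j^2)$.
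3. $|[\Delta_QY_i^r]_i|\le\eta$ for every cube $Q$ in $\Omega_i$ and $1\le r\le m$.

Start with $Y_0=y$. Given $Y_{i-1}$, view the slices $x^{(a)}=Y_{i-1}(a,\cdot)$, $1\le a\le\ell_i$, as points of $\mathbb A_{i-1}^{\Omega_i}\cong\mathbb R^{N_i}$. Consider the $R_i$ real polynomials
$$
P_{Q,r}(x)=[\Delta_Qx^r]_{i-1},\qquad Q\text{ a cube in }\Omega_i,\quad1\le r\le m.
$$
By property 3 for the cube $\{a,b\}\times Q$, their values at any two slices differ by at most $\eta$. Let $I$ index the constant terms of the entries of $x$. By property 1, two different slices differ by at least $\delta_i'$ in each of these coordinates.

Lemma S2 therefore supplies $a_i$ and $\tau\in\mathbb A_{i-1}^{\Omega_i}$. Put
$$
Y_i=x^{(a_i)}+e_i\tau .
$$
Properties 1 and 2 are immediate. Since $e_i^2=0$, we have $[\Delta_QY_i^r]_i=\tau\cdot\nabla P_{Q,r}(x^{(a_i)})$, which gives property 3.

The last map $Y_m$ is a single element of $\mathbb A_m$. Let $y_0\in[0,1]$ be its constant term and $y_j$ its coefficient of $e_j$. Then
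$$
m!\,|y_1\cdots y_m|=\big|[(Y_m-y_0)^m]_m\big|\le\sum_{r=1}^m\binom mr\big|[Y_m^r]_m\big|\le2^m\eta .
$$
Property 2 now gives $\eta\ge c\,\delta_1\cdots\delta_m$. ∎

### S3. Proofs of Theorem 1 and Theorem 3(1)

Let $q\in\{t,k\}$. For each variable in $\Xi$, draw $L$ independent copies. The integer $L$ depends only on $k$, $t$ and $d$, and is chosen in Step 2. Each index $\omega\in\{1,\dots,L\}^\Xi$ selects one copy of each variable and so determines a uniform point $V_\omega$. Put $X_\omega=G(V_\omega)$, and let $g=L^{3k}$ be the number of indices.

Give each $A_j$ capacity $1$, each $B_j$ capacity $t-1$, and each $U_j$ capacity $\infty$. For $J\subseteq\Xi$, let $\operatorname{cap}J$ be the sum of the capacities. When it is finite, the variables in $J$ are jointly uniform on $s^{\operatorname{cap}J}$ values.

For $\kappa>0$, let $\mathcal E$ be the event that
$$
|X_\omega-X_{\omega'}|>\kappa\,\varepsilon^{\operatorname{cap}J}
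$$
for every pair of indices whose agreement set $J=\{\xi:\omega_\xi=\omega'_\xi\}$ has $\operatorname{cap}J\le q$.

**Step 1: the grid is separated with positive probability.**

**Lemma S3.** *Let $C$ be any nonsingular distribution on $[0,1]^d$. There are $p,p_0,\kappa_1\in(0,1]$, depending only on $C$ and $g$, such that $P(\mathcal E)\ge p_0$ whenever $\kappa\le\kappa_1$ and $W_1(P_G,C)\le p\kappa\varepsilon^q$.*

*Proof.* Choose a Borel set $\Lambda$ with $C(\Lambda)=2p>0$ on which $C$ has a density bounded by some $M$. Couple $V$ with $\tilde X\sim C$ so that $E|G(V)-\tilde X|=W_1(P_G,C)$. Define
$$
\chi(v)=P\big(\tilde X\in\Lambda,\ |G(V)-\tilde X|\le\kappa\varepsilon^q\ \big|\ V=v\big).
$$
Markov's inequality gives $E\chi(V)\ge p$. For every $x$ and every $\rho\ge\kappa\varepsilon^q$,
$$
E\big[\chi(V)\mathbf 1\{|G(V)-x|\le\rho\}\big]\le P(\tilde X\in\Lambda,\ |\tilde X-x|\le2\rho)\le M(4\rho)^d .
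$$

Consider a pair with agreement set $J$, where $\operatorname{cap}J\le q$. Then $(V_\omega,V_{\omega'})$ is distributed as two independent uniform points conditioned to agree on $J$. That event has probability $s^{-\operatorname{cap}J}$. Since $\varepsilon^d=1/s$,
$$
E\big[\chi(V_\omega)\chi(V_{\omega'})\mathbf 1\{|X_\omega-X_{\omega'}|\le\kappa\varepsilon^{\operatorname{cap}J}\}\big]\le s^{\operatorname{cap}J}M(4\kappa\varepsilon^{\operatorname{cap}J})^d=M(4\kappa)^d .
$$

We also have $E\prod_\omega\chi(V_\omega)\ge p^g$. Indeed, given the copies of all variables but one, the product consists of $L$ independent, identically distributed factors. By Jensen's inequality, its mean is at least the $L$th power of the mean of one factor. Repeat this for each of the $3k$ variables.

Since $0\le\chi\le1$, it follows that $P(\mathcal E)\ge p^g-g^2M(4\kappa)^d$. This is at least $p_0=p^g/2$ for small $\kappa$. ∎

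**Step 2: a homogeneous subgrid.** An *edge* in direction $\xi$ is a pair of indices that differ only at $\xi$, and its length is $|X_\omega-X_{\omega'}|$. Its *depth* is the least $r\in\{0,\dots,q\}$ for which the length exceeds $\kappa\varepsilon^r/(3k)$. The depth is $\infty$ if there is no such $r$.

Let $\ell\ge3$ be large enough for Theorem 4 for all $m\le t+1$. We use the product Ramsey theorem (Graham, Rothschild and Spencer, 1990, Section 5.1):

> Given $\ell$, sizes $r_1,\dots,r_K$ and a number of colors, there is $L$ with the following property. For every coloring of the tuples $(S_1,\dots,S_K)$ with $S_i\subseteq\{1,\dots,L\}$ and $|S_i|=r_i$, there are sets $I_i$ of size $\ell$ such that all tuples with $S_i\subseteq I_i$ have the same color.

Apply this once for each direction, coloring the edges in that direction by depth. There are at most $k+2$ colors. For a suitable $L$, every realization then has a subgrid of side $\ell$ on which the depth of an edge depends only on its direction. Denote this depth by $\operatorname{dep}(\xi)$, and put $J_r=\{\xi:\operatorname{dep}(\xi)\le r\}$.

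On $\mathcal E$ we have
$$
\operatorname{cap}J_r\ge r+1\qquad(0\le r\le q). \tag{S.1}
$$
To see this, suppose that $\operatorname{cap}J_r\le r$, and take two indices of the subgrid that agree exactly on $J_r$. They are joined by at most $3k$ edges of depth greater than $r$. Their images are therefore at distance at most $\kappa\varepsilon^r\le\kappa\varepsilon^{\operatorname{cap}J_r}$, which contradicts $\mathcal E$.

**Step 3: from depths to variance.** Define the *weight* of $u\subseteq\Xi$ as $\sum_{\xi\in u}\operatorname{dep}(\xi)$. Suppose that, on an event of probability at least $p_0/2$, some critical set has weight at most $h$. We claim that, for large $s$,
$$
\mathcal V_n(G)\ge c\,\varepsilon^{2h}/n, \tag{S.2}
$$
where $c$ depends only on $k$, $t$, $d$, $\kappa$ and $p_0$.

On that event, let $u$ be such a set. Fix the subgrid indices outside $u$, and apply Theorem 4 with $\delta_\xi=\kappa\varepsilon^{\operatorname{dep}(\xi)}/(3k)$. This gives a cube in the directions $u$ and a monomial $\Psi$ of degree at most $t+1$ whose mixed difference is at least $c\,\varepsilon^h$ in absolute value.

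Now sum the squared mixed differences over all critical sets $u$, all cubes of the full grid in the directions $u$, and all such monomials. The sum has expectation at least $c\,\varepsilon^{2h}$. It has a bounded number of terms, and each term is distributed as $(\Delta_u(\Psi\circ G))^2$. Hence $E(\Delta_u(\Psi\circ G))^2\ge c\,\varepsilon^{2h}$ for some critical $u$ and some monomial $\Psi$. Inequality (2.1) and Lemma 1 give (S.2).

**Proof of Theorem 1.** Take $\kappa=\kappa_1$ and $c_0=p\kappa_1$. We show that, on $\mathcal E$, some critical set has weight at most
$$
h=t(t+1)/2\quad\text{when using }q=t,\qquad h=k+1\quad\text{when using }q=k .
$$

*Case 1: $J_q$ contains some $U_j$.* Then $\{U_j\}$ has weight at most $q\le h$.

*Case 2: $J_q$ contains only $A$ variables.* By (S.1), $J_r$ contains at least $r+1$ of them for each $r\le q$. This is impossible for $q=k$. For $q=t$, we can select $t+1$ distinct $A$ variables with depths at most $0,1,\dots,t$. They form a critical set of weight at most $t(t+1)/2$.

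*Case 3: $J_q$ contains some $B_j$ and no $U$ variable.* Then $t\ge2$, because for $t=1$ the $B_j$ are constant and have depth $\infty$. In particular $q+1\le h$.

If $J_1$ contains no $B$ variable, then by (S.1) it contains two $A$ variables. One of them lies outside column $j$. Together with $B_j$ it forms a critical pair of weight at most $q+1$.

If $J_1$ contains some $B_i$, note that $\operatorname{cap}\{A_i,B_i\}=t$. By (S.1), $J_t$ contains an $A$ or $B$ variable of another column. Together with $B_i$ it forms a critical pair of weight at most $t+1\le q+1$.

Finally, apply (S.2). The choice $q=t$ gives part 1, because $\varepsilon^{t(t+1)}=n^{-(t+1)/d}$. Under the hypothesis of part 2, both choices of $q$ apply, and $\varepsilon^{2(k+1)}=n^{-2(k+1)/(td)}$. The larger of the two bounds is part 2. ∎

**Proof of Theorem 3(1).** Apply Lemma S3 with $C=P_G$ and $q=t$. Every $\kappa\le\kappa_1$ is then allowed.

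Call two indices *$j$-partners* if they differ in all three variables of column $j$ and agree elsewhere. The corresponding points are distributed as $V$ and a copy of $V$ with coordinate $j$ redrawn. This distribution does not depend on $s$. We can therefore fix $\kappa$, depending on $G$ but not on $s$, so that with probability at least $1-p_0/2$ no partners have images at a distance in $(0,\kappa]$. Intersect this event with $\mathcal E$. The intersection has probability at least $p_0/2$.

On it, suppose that column $j$ does not meet $J_0$. Then $j$-partners in the subgrid have images at distance at most $3\kappa/(3k)\le\kappa$, and hence at distance $0$. Since $\ell\ge3$, the two ends of any edge in a direction of column $j$ have a common $j$-partner. All these edges therefore have length $0$. Thus every column that meets $J_t$ also meets $J_0$.

We now find a critical set of weight at most $t$.

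- If $J_t$ contains some $U_j$, take $\{U_j\}$.
- Otherwise, suppose that $J_t$ contains some $B_j$. By (S.1), $J_t$ meets another column. That column contains an $A$ or $B$ variable of depth $0$, which we pair with $B_j$.
- Otherwise, $J_t$ consists of at least $t+1$ of the $A$ variables, and all of them have depth $0$.

Since $\varepsilon^{2t}=n^{-2/d}$, (S.2) completes the proof. ∎

### S4. Proof of Theorem 2

**The boxes for $t\le2$.** Let $m=\lfloor s^{1/d}\rfloor$, and assign the count $n_0=s$ to the cube. For $i=1,\dots,d-1$, cut each piece with count $n_{i-1}$ along axis $i$ into $m$ pieces. Give these pieces counts $n_i\in\{\lfloor n_{i-1}/m\rfloor,\lceil n_{i-1}/m\rceil\}$ that sum to $n_{i-1}$, and widths $n_i/n_{i-1}$. Finally, cut each piece into $n_{d-1}$ equal boxes along axis $d$.

Every box has volume $1/s$. We have $n_i=sm^{-i}+O(1)$ and $sm^{-i}\ge m$ for $i<d$, and $s=m^d\{1+O(1/m)\}$. Hence every side is $\varepsilon+O(\varepsilon^2)$.

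For all $t$, then, $\|M_a\|=O(\varepsilon)$. Moreover $\|M_a-M_b\|=O(\varepsilon^2)$ if $t\le2$, and $M_a=M_b$ if $t\ge3$.

**The distribution.** If $A$ is uniform on $s$ values and $Z'$ is an independent uniform point of the cube, then $f_A(Z')$ is uniform on the cube. For $t\ge2$, the variable $B^*$ is uniform because $s$ divides $s^{t-1}$. So $Z$ is uniform and $P_{G_s}=C$.

**The variance.** Put $F=\Psi\circ\phi_C$ and $w=\min\{k+1,\,t(t+1)/2\}$, so that $\varepsilon^{2w}=n^{-\gamma/d}$. By Lemma 1 and (2.1), it suffices to show that $\Delta_uF(Z)=O(\varepsilon^w)$ for each critical set $u$.

Number the variables used in Algorithm 1 by their position in the composition. Changing the variable in position $l$ moves $Z$ by $O(\varepsilon^{l-1})$. If $u$ contains an unused variable, the difference is zero. This leaves $\{U_1\}$, the pairs $\{B_1,A_j\}$ with $j\ge2$ (when $t\ge2$), and the sets of $t+1$ of the $A_j$.

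*The case $t=1$.* Here $w=1$. Each remaining set contains a variable in position at least $2$, so the difference is $O(\varepsilon)$.

*The case $t=2$.* Here $w=3$. The set $\{U_1\}$ contributes $O(\varepsilon^{k+1})=O(\varepsilon^3)$. Each other set contains two variables in positions $2\le j<l$. The mixed difference $\Delta_j\Delta_lZ$ is a bounded vector multiplied by $l-2$ matrices $M_a$ and one matrix $M_a-M_b$. It is therefore $O(\varepsilon^l)$. As $F$ has bounded second derivatives,
$$
\Delta_j\Delta_lF(Z)=O\big(\sup|\Delta_jZ|\,\sup|\Delta_lZ|+|\Delta_j\Delta_lZ|\big)=O(\varepsilon^3).
$$
A third difference at most doubles this bound.

*The case $t\ge3$.* All the $M_a$ are equal, so $Z$ is a sum of functions of single variables. The points entering $\Delta_u$ are then the vertices of a parallelepiped in the cube. Its edge in position $l$ has length $O(\varepsilon^{l-1})$. Integrating the $|u|$th derivative of $F$ over it bounds $\Delta_uF(Z)$ by a constant times the product of the edge lengths. For the three kinds of sets, this gives $O(\varepsilon^{k+1})$, $O(\varepsilon^{k+j-1})$ and $O(\varepsilon^{0+1+\dots+t})$. All are $O(\varepsilon^w)$.

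**The approximate generators.** Consider $\phi_C\circ f_{A_1}\circ\dots\circ f_{A_q}(0)$. It differs from $G_s$ by $O(\varepsilon^q)$ everywhere, so its distribution is within $O(\varepsilon^q)$ of $C$ in $W_1$. Let $G_s'$ be the case $q=t$ and $G_s''$ the case $q=k$.

The generator $G_s'$ depends only on a balanced set, so its variance is zero. For $G_s''$, only sets of $t+1$ of the $A_j$ contribute. The estimates above bound their differences by $O(\varepsilon^{t(t+1)/2})$. ∎

### S5. Proof of Theorem 3(2) and (3)

**Part 2.** Let $H^-(x)=\min H^{-1}(x)$, which is a Borel right inverse of $H$. Let $\psi$ be the quantile function of $H^-(\tilde X)$, where $\tilde X\sim C$. Then $G(v)=H(\psi(v_1))$ has distribution $C$.

The first column of the design places one independent uniform point in each of $n$ equal intervals. Let $o_i$ be the oscillation of $\psi$ on the $i$th interval, so that $\sum_io_i\le1$. For Lipschitz $\Psi$, the variance is $O(n^{-2}\sum_io_i^{2/d})$. Since $d\ge2$, concavity makes this $O(n^{-1-2/d})$.

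**Part 3.** Lemma 1 gives the upper bound. A balanced set meets at most $t$ columns. Hence $D(f)$ is at least the total variance of the ANOVA terms of order greater than $t$ in $V_1,\dots,V_k$. This quantity does not depend on $s$.

Suppose that it vanishes for $f=\Psi\circ G$ for every monomial $\Psi$ of degree at most $t+1$. Let $v^\circ$ be the given point, and let $u$ index $t+1$ nonzero partial derivatives there. Choose $\lambda$ with $\lambda\cdot\partial_jG(v^\circ)\ne0$ for all $j\in u$, and put $f=\{\lambda\cdot(G-G(v^\circ))\}^{t+1}$.

The mixed differences of $f$ in the coordinates $u$ then vanish almost everywhere, and by continuity everywhere near $v^\circ$. But the corresponding mixed derivative at $v^\circ$ equals $(t+1)!\prod_{j\in u}\lambda\cdot\partial_jG(v^\circ)\ne0$. This contradiction and Lemma 1 give the lower bound. ∎
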